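# Sharp Hold-Time Limits and Resonant Jamming in Randomized Ternary Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The admissible hold times in the randomized consensus protocol of Cetinkaya, Kikuchi, Hayakawa and Ishii are investigated. In that protocol, an agent of degree $d$ in a connected undirected network polls its neighbors at one uniformly random time per slot. It then holds a ternary input for a time $T$ shorter than the slot. Almost-sure $\varepsilon$-consensus under duration-limited jamming was shown for $T<\varepsilon/(2d)$. We prove it for $T<2\varepsilon/d$ under all deterministic duration-limited attacks and, when the slot lengths are equal, under all causal ones. The constant is optimal: at $T=2\varepsilon/d$, consensus can fail on every network with at least three agents. Near this limit, the attack frequency can be decisive. We construct bounded-degree networks of $n$ agents, initial states, and two periodic attacks with the same high duration ratio. Consensus takes expected time $O(n)$ under one attack and, with high probability, time exponential in $n$ under the other.

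## 1 Introduction

Agents that coordinate over a wireless channel can be interrupted by jamming. A common model restricts the average duration and frequency of the attacks (De Persis and Tesi, 2015). Under both restrictions, Senejohnny et al. (2015, 2018) obtained consensus with the self-triggered ternary controllers of De Persis and Frasca (2013). Cetinkaya et al. (2020) removed the frequency restriction by randomizing the communication times. They treated deterministic attacks with arbitrary slot lengths, and one communication-aware attack with a common slot length.

Their results require each agent's hold time $T^i$ to be small in relation to its degree $d^i$ and the tolerance $\varepsilon$. In terms of
$$c\triangleq\max_i d^iT^i/\varepsilon ,$$
the requirement is $c<1/2$. It limits how far an agent can move per successful transmission or, for given hold times, how accurate the consensus can be. As in De Persis and Frasca (2013), its purpose is to keep an input pointing in the right direction for as long as it is held. We are not aware of a later improvement.

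Our goal in this paper is to find how far this requirement can be relaxed. We keep the protocol unchanged, including the condition that hold times are shorter than slots. We obtain three results.

1. If we know only that every agent communicates infinitely often, the threshold is $c=1$. Consensus holds below it and can fail above it.
2. In both attack settings of Cetinkaya et al. (2020), consensus holds almost surely for all $c<2$. With a common slot length, this is true for every causal duration-limited attack. At $c=2$, consensus can fail whatever the attack is.
3. For $c$ close to $2$, a periodic attack with a high duration ratio can make consensus exponentially slow on suitable networks and initial states. Changing only the attack frequency makes the expected time linear.

The second result shows that the random times serve a purpose beyond getting messages through: they also break oscillations. For this reason our analysis differs from the earlier ones. The usual Lyapunov function can increase, and counting successful transmissions is not enough. We instead construct attempt times that force consensus and occur with probability bounded away from zero. The difficulty is that no agent can be told to wait, since each must transmit in every slot.

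The closest related phenomenon occurs in symmetric threshold networks. These converge under sequential updates (Hopfield, 1982) but can oscillate under simultaneous ones (Goles and Olivos, 1980). Updates there are instantaneous, whereas ours overlap and can interrupt each other. We use the monotone fixed-point iteration of Tarski (1955) and Topkis (1979), applied to whole trajectories. Arditti et al. (2021) also exploit monotonicity in threshold dynamics. Our use of expanders follows their use for majority dynamics, as in Mossel et al. (2014).

Section 2 describes the model. Section 3 gives the counterexamples and a consensus criterion. In Section 4, we verify the criterion for deterministic and causal attacks. Section 5 treats periodic attacks, and Section 6 concludes the paper.

We write $|S|$ for the Lebesgue measure of $S\subset\mathbb R$, and $z^+\triangleq\max\{z,0\}$. The sets of positive and nonnegative integers are $\mathbb N$ and $\mathbb N_0$.

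## 2 Ternary Consensus Under Jamming Attacks

Consider $n\ge2$ agents on a connected undirected graph with Laplacian $L$. Agent $i$ has neighbor set $\mathcal N_i$, degree $d^i$, and dynamics $\dot x^i=u^i$. The initial state is deterministic. Let
$$\mathrm{ave}^i(t)\triangleq\sum_{j\in\mathcal N_i}\big(x^j(t)-x^i(t)\big),\qquad \mathcal D_\varepsilon\triangleq\{x\in\mathbb R^n:\|Lx\|_\infty<\varepsilon\}.$$
The *consensus time* $t_{\mathrm C}$ is the first time from which $x(t)$ is constant and belongs to $\mathcal D_\varepsilon$. It is infinite if there is no such time.

Agent $i$ attempts to poll its neighbors at times $t_k^i$, $k\in\mathbb N_0$. All these times are independent, and $t^i_k$ is uniform on the *slot* $[k\Delta^i,(k+1)\Delta^i)$.

### 2.1 Attack Models

An attack is a set $\mathcal A=\bigcup_k[a_k,a_k+\tau_k]$ of jammed times, where $\tau_k\ge 0$ and $a_{k+1}>a_k+\tau_k$. An attempt is *successful* if it is made outside $\mathcal A$.

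**Assumption 2.1.** For some constants $\kappa\ge0$ and $\rho\in(0,1)$, every realization satisfies
$$|\mathcal A\cap[\tau,t]|\le\kappa+\rho(t-\tau),\qquad 0\le\tau\le t.$$

An attack is *deterministic* if $\mathcal A$ is a fixed set. It is *causal* if the indicator of $t\in\mathcal A$ is a measurable function of $t$, a private random element $\xi$, and the attempts made strictly before $t$, including who made them. Here $\xi$ is independent of the attempt times.

The communication-aware attack of Cetinkaya et al. (2020, Section 4.2) is causal. It jams from the start of each slot until all agents have attempted or its budget runs out.

### 2.2 Ternary Control with Fixed Hold Times

Throughout the paper, $0<T^i<\Delta^i$. A successful attempt of agent $i$ at time $s$ is *effective* if $|\mathrm{ave}^i(s)|\ge\varepsilon$. An effective attempt starts a *move*, during which $u^i=\operatorname{sign}(\mathrm{ave}^i(s))$. The move lasts until $s+T^i$ or until the agent's next effective attempt, whichever comes first. Outside moves, $u^i=0$. This is the control law (7)–(10) of Cetinkaya et al. (2020).

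A move is cut short only by another move. Hence an effective attempt at time $s$ implies
$$|u^i(t)|=1,\qquad t\in[s,s+T^i).\tag{1}$$
The system is *at rest* at time $t$ if all moves started before $t$ have ended by $t$. If in addition $x(t)\in\mathcal D_\varepsilon$, then $t_{\mathrm C}\le t$.

The function $V(x)\triangleq\frac12x^{\mathrm T}Lx\geq 0$ satisfies
$$\dot V=-\sum_i u^i\,\mathrm{ave}^i.\tag{2}$$
Since $\mathrm{ave}^i$ is $2d^i$-Lipschitz, we have $u^i\mathrm{ave}^i\ge\varepsilon-2d^iT^i$ during a move. For $c<2$, this gives
$$u^i\,\mathrm{ave}^i\ge-3\varepsilon,\qquad \dot V\le3n\varepsilon.\tag{3}$$
We write $\bar d\triangleq\max_id^i$, $\bar\Delta\triangleq\max_i\Delta^i$ and $\underline T\triangleq\min_iT^i$. The total motion in $[s,t]$ is $W(s,t)\triangleq\sum_i\int_s^t|u^i|$.

## 3 Hold-Time Conditions for Consensus

### 3.1 Limits on the Hold Time

We begin by integrating (2) over each move, which does not require $\dot V\le0$ at every instant.

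**Lemma 3.1.** *Suppose the system is at rest at time $s$. Then*
$$V(x(t))\le V(x(s))-\varepsilon\Big(1-\frac{(1+\beta)c}{2}\Big)W(s,t)$$
*holds with $\beta=1$. It holds with $\beta=0$ if no two agents move in opposite directions at the same time during $[s,t]$.*

*Proof.* During a move of agent $i$, the quantity $u^i\mathrm{ave}^i$ starts at $\varepsilon$ or above and decreases at rate at most $(1+\beta)d^i$. Its integral over the first $\theta\le T^i$ time units is therefore at least $\theta(\varepsilon-(1+\beta)d^iT^i/2)$. Sum over the moves and use (2). ∎

The next result finds the threshold for Theorem 3.3 of Cetinkaya et al. (2020), which assumes infinitely many successful attempts.

**Proposition 3.2.** *(i) If $c<1$, then $t_{\mathrm C}<\infty$ whenever every agent has infinitely many successful attempts.*

*(ii) For every $c>1$, there are a two-agent system and a noncausal attack satisfying Assumption 2.1 such that, almost surely, both agents have infinitely many successful attempts and $t_{\mathrm C}=\infty$.*

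*Proof.* (i) Lemma 3.1 gives $W(0,\infty)<\infty$. By (1), there are finitely many moves, so $x$ is eventually constant. Each agent then has a successful attempt that is not effective. Hence the final state lies in $\mathcal D_\varepsilon$.

(ii) Take $T^1=T^2=T=c\varepsilon$, a common slot length $\Delta>T$, and $x(0)=(0,T)$. The attacker lets both attempts of slot $k$ pass if $k$ is even and $|t_k^1-t_k^2|\le T-\varepsilon$. It blocks every other attempt with an attack of zero duration.

Almost surely, infinitely many slots pass. In each of them, the later agent still sees a gap of at least $\varepsilon$. Both agents thus move by $T$, and they exchange positions before the next even slot. ∎

At $c=2$ there is an obstruction that does not depend on the attack.

**Proposition 3.3.** *Suppose some agent $i$ satisfies $2\varepsilon/d^i\le T^i<\varepsilon+\varepsilon/d^i$. Let $x^i(0)=T^i/2$ and $x^j(0)=0$ for $j\ne i$. Then $t_{\mathrm C}=\infty$ for every attack and all attempt times.*

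*Proof.* Let $g\triangleq\varepsilon/d^i$. While the other agents remain at $0$, we have $\mathrm{ave}^i=-d^ix^i$ and $|\mathrm{ave}^j|\le|x^i|$ for $j\ne i$. Initially $|x^i|\in[g,T^i-g]$.

A move from a point $z$ with $|z|\in[g,T^i-g]$ keeps $|x^i|\le T^i-g$. If completed, it ends with $|x^i|=T^i-|z|\in[g,T^i-g]$. If cut short, it is followed by a move that again starts with $|x^i|\in[g,T^i-g]$.

Since $T^i-g<\varepsilon$, no other agent ever moves. Moreover, $|\mathrm{ave}^i|\ge\varepsilon$ whenever agent $i$ is not moving. ∎

The value $T^i=2\varepsilon/d^i$ meets the hypothesis whenever $d^i\ge2$. Thus $c=2$ fails on every connected graph with $n\ge3$. Stars of large degree give failures for every $c>2$.

### 3.2 A Criterion for Finite-Time Consensus

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\xi$ and the attempt times in all slots that begin before $t$.

**Lemma 3.4.** *Let $c<2$ and let the attack be causal. Suppose there are $\Lambda,p>0$ with the following properties.*

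*(a) For all $i$ and $m\in\mathbb N_0$, given $\mathcal F_{m\Lambda}$, agent $i$ has a successful attempt in $[m\Lambda,(m+1)\Lambda-T^i]$ with probability at least $p$.*

*(b) For every $B>0$ there is $q>0$ such that, for all $m$, we have $\mathbb P[t_{\mathrm C}<\infty\mid\mathcal F_{m\Lambda}]\ge q$ on the event $\{V(x(m\Lambda))\le B\}$.*

*Then $t_{\mathrm C}<\infty$ almost surely.*

This lemma is proved in Appendix A. Property (a) makes large disagreements shrink on average. The main work is to establish (b).

## 4 Deterministic Jamming and Causal Jamming

In this section, we show that consensus holds right up to the limit in Proposition 3.3.

### 4.1 Consensus Under Deterministic Attacks

**Theorem 4.1.** *Suppose $0<T^i<\min\{2\varepsilon/d^i,\Delta^i\}$ for all $i$. For every initial state and every deterministic attack satisfying Assumption 2.1, we have $t_{\mathrm C}<\infty$ almost surely.*

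*Proof.* Let $\ell\triangleq(\kappa+\bar\Delta)/(1-\rho)$. Every interval of length $\ell$ contains at least $\bar\Delta$ units of unjammed time. We apply Lemma 3.4 with $\Lambda=\ell+3\bar\Delta$.

The slots of agent $i$ inside $[m\Lambda,(m+1)\Lambda-T^i]$ cover an interval of length $\ell$. Their attempts are independent of each other and of $\mathcal F_{m\Lambda}$, and their success probabilities sum to at least $1$. Hence (a) holds with $p=1-e^{-1}$.

For (b), let $t_0=m\Lambda$, condition on $\mathcal F_{t_0}$, and suppose $V(x(t_0))\le B$. Define
$$\delta\triangleq\frac{(2-c)\varepsilon}{4},\qquad N\triangleq\Big\lfloor\frac{B+9n\varepsilon\bar\Delta}{\delta\underline T}\Big\rfloor,$$
$$t_1\triangleq t_0+2\bar\Delta,\qquad t_2\triangleq t_1+(N+1)(\ell+6\bar\Delta).$$
Divide $[t_1,t_2)$ into $N+1$ equal *blocks*. The *core* of a block is its central subinterval of length $\ell$.

*Step 1: Candidate times.* Choose $K\in\mathbb N$ such that, for all $i$,
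$$\Delta^i/K+T^i<\Delta^i,\qquad 2d^i\Delta^i/K\le\delta,\qquad n(N+1)e^{-K}\le\tfrac12.\tag{4}$$
Split each slot beginning at or after $t_0$ into $K$ equal cells. Draw an independent uniform *candidate* in each cell, and let an independent uniform index select the attempt time among the $K$ candidates. This reproduces the law of the protocol.

Let $G$ be the event that every agent has an unjammed candidate in every core. For a fixed agent and core, the expected number of such candidates is at least $K$. By independence, there is none with probability at most $e^{-K}$. Hence $\mathbb P[G]\ge1/2$.

We show that on $G$, some selection in the slots beginning in $[t_0,t_2)$ forces $t_{\mathrm C}\le t_2$. There are at most $S\triangleq\sum_i\lceil(t_2-t_0)/\Delta^i\rceil$ such slots. Property (b) then follows with $q=K^{-S}/2$.

*Step 2: Fixing the initial motion.* Call a slot beginning at or after $t_0$ *early* if its first candidate precedes $t_1$, and *late* otherwise. Every agent has an early slot. Select the first candidate in every early slot.

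This fixes all moves that start before $t_1$. By (4), each of them ends within its agent's last early slot, so later selections cannot alter it. Let $y_0^i(t)$, $t\ge t_1$, be the trajectory produced by these moves alone.

*Step 3: Plans.* Call a late slot *clear* if none of its candidates is jammed. Going through each agent's late slots in order, declare a slot *usable* in either of two cases:

- it is clear;
- it has an unjammed candidate, the preceding slot is not usable, and the next slot is not clear.

Early slots are not usable. By construction, a late slot with an unjammed candidate is usable or adjacent to a usable slot.

For a usable slot, let $s$ be its first unjammed candidate, and call $[s,s+T^i]$ its *window*. Its *test set* $Q$ is the set of all its candidates if the slot is clear, and the window otherwise. In both cases $s\in Q$.

The window of a clear slot lies inside that slot. Any other window ends in its own slot or in the next one, which is not usable. Thus each window ends before the agent's next usable slot begins.

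A *plan* assigns a value in $\{-1,0,1\}$ to each usable slot beginning before $t_2$. Use this value as the velocity on the window, and add the resulting displacements to $y^i_0$. This gives a trajectory $y=(y^1,\dots,y^n)$ on $[t_1,\infty)$. We identify plans with their trajectories and order them pointwise. There are finitely many plans, and the plan with all values $-1$ is the least.

*Step 4: A consistent plan.* Given a plan $y$, define a new plan $\Phi(y)$ by going through the usable slots of each agent $i$ in order. Let $z$ be the position that agent $i$ has reached in the new plan before the current window, and set
$$f(t)\triangleq\sum_{j\in\mathcal N_i}\big(y^j(t)-z\big).$$
Assign $+1$ if $f\ge\varepsilon$ throughout $Q$. Assign $-1$ if $f\le-\varepsilon$ throughout $Q$. Assign $0$ otherwise.

We claim that $y\le y'$ implies $\Phi(y)\le\Phi(y')$. Suppose inductively that the positions before a window satisfy $z\le z'$, and let $f,f'$ be the corresponding functions. Note that $z'-z\in T^i\mathbb N_0$.

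- If $z'=z$, then $f\le f'$, so the assigned values are ordered.
- If $z'\ge z+2T^i$, one window cannot reverse the order.
- If $z'=z+T^i$, a reversal requires the value $+1$ at $z$ and $-1$ at $z'$. This would give $\varepsilon\le f(s)\le f'(s)+d^iT^i\le-\varepsilon+d^iT^i$, contradicting $c<2$.

Both trajectories are affine on the window, so the claim follows. Iterating $\Phi$ from the least plan gives a nondecreasing sequence in a finite set. It reaches a plan $y$ with $\Phi(y)=y$.

*Step 5: Realizing the plan.* In a usable slot with a nonzero value, select $s$.

In a clear slot with value $0$, select a candidate at which $|f|<\varepsilon$. To see that one exists, note that $f$ is $d^i$-Lipschitz, so by (4) it changes by less than $2\varepsilon$ between consecutive candidates. If $|f|\ge\varepsilon$ at all candidates, then $f$ would have the same sign at all of them, and the value would be nonzero.

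Every other late slot beginning before $t_2$ has a jammed candidate. Select one.

Induction over the attempts in time order now shows that $x=y$ on $[t_1,t_2]$. Indeed, at each selected unjammed candidate the agent is at $z$, so it measures $\mathrm{ave}^i=f$ and acts as planned.

*Step 6: Reaching consensus.* On a window with value $v\ne0$, we have $vf\ge\varepsilon-\delta$, by the definition of $Q$ and (4). Apply (2) along $y$. The term belonging to this move reduces $V$ by at least
$$\int_0^{T^i}(\varepsilon-\delta-d^i\theta)\,\mathrm d\theta\ge\delta T^i.$$
By (3), $V(y(t_1))\le B+6n\varepsilon\bar\Delta$, and the moves in progress at $t_1$ add at most $3n\varepsilon\bar\Delta$. Since $V\ge0$, the plan has at most $N$ nonzero values.

Hence no move starts in some block $[b,b+\ell+6\bar\Delta)$. The system is then at rest, and $x$ is constant, on $J\triangleq[b+\bar\Delta,b+\ell+6\bar\Delta]$.

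On $G$, every agent has a usable slot lying within distance $2\bar\Delta$ of the core of this block. Its value is $0$ and its test set lies in $J$. On that test set, $f$ equals the constant $\mathrm{ave}^i$, so $|\mathrm{ave}^i|<\varepsilon$. Thus $x(b+\bar\Delta)\in\mathcal D_\varepsilon$ and $t_{\mathrm C}\le t_2$. ∎

The condition $c<2$ plays two main roles in this proof. It makes $\Phi$ monotone, and it makes each planned move reduce $V$. The plan looks ahead in time, but it is only an analytical device. The agents run the original protocol.

### 4.2 Consensus Under Causal Attacks

A causal attacker can react to the selected times, so we cannot plan ahead. With a common slot length, we can instead keep upward and downward moves apart.

**Theorem 4.2.** *Suppose $\Delta^i=\Delta$ and $0<T^i<\min\{2\varepsilon/d^i,\Delta\}$ for all $i$. For every initial state and every causal attack satisfying Assumption 2.1, we have $t_{\mathrm C}<\infty$ almost surely.*

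*Proof.* Fix $\xi$. Let $\nu\triangleq(1-\rho)/4$, and choose $\gamma\in\mathbb N$ with $\gamma(1-\rho)\Delta>2\kappa$. Split each slot into $K$ cells of length $h=\Delta/K$, where
$$nh\le\nu\Delta,\qquad \max_iT^i+3nh<\Delta,\qquad 2\bar d(n+1)h<\varepsilon.\tag{5}$$

*Step 1: Scheduling rules.* A *rule* examines the past at the start of each cell. It either leaves the cell empty, or names one agent together with a subset of the cell of measure at least $\nu h$. It names each agent once per slot. The attempts *obey* the rule if every agent attempts in its named subset. Unless specified otherwise, this subset is the whole cell.

Reveal the attempt times of a slot in the order in which the agents are named. Given obedience so far, the next name and subset are determined, and that agent's time is still uniform. Hence, given the past, a whole slot obeys the rule with probability at least
$$(\nu/K)^n.\tag{6}$$

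Call a cell *open* if at least $\nu h$ of it would be unjammed in the absence of further attempts. Otherwise call it *closed*; then at least $\nu h$ of it would be jammed. By causality, the only attempt in a cell meets exactly this hypothetical jamming pattern. A rule can therefore force a success in an open cell and a failure in a closed cell.

*Step 2: Waiting for agent $i$.* Go through the cells of a slot, and force a success of agent $i$ in the first open cell. In each closed cell before it, force a failure of another agent, as long as any remain. If all cells are closed, agent $i$ fails in the last one. Other agents can remain after the success only if it occurs in the first $n-1$ cells.

If all cells are closed, the slot has at most $K\nu h+nh\le(1-\rho)\Delta/2$ units of unjammed time. By Assumption 2.1 and the choice of $\gamma$, this cannot happen in $\gamma$ consecutive slots.

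Use this procedure in $\gamma$ consecutive slots, serving any remaining agents directly after the success. By (6), property (a) holds with $\Lambda=(\gamma+1)\Delta$ and $p=(\nu/K)^{n\gamma}$.

*Step 3: Separating the directions.* Let $b\le k\Delta+nh$ be a cell boundary of slot $k$ at which all moves in progress are upward. Put $b^*\triangleq(k+1)\Delta-nh$.

An agent that has not yet attempted becomes *due* at the first boundary in $[b,b^*)$ at which $\mathrm{ave}^i\ge0$. If there is no such boundary, it becomes due at $b^*$. Each cell serves a due agent if there is one. Every agent thus attempts within time $nh$ of becoming due. By (5) and the Lipschitz bound on $\mathrm{ave}^i$, there are three cases.

- An agent due at $b$ attempts before $k\Delta+2nh$, with $\mathrm{ave}^i>-\varepsilon$. It cannot start a downward move.
- An agent due strictly between $b$ and $b^*$ had $\mathrm{ave}^i=0$ at most $h$ earlier. Its attempt is not effective.
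- An agent due at $b^*$ had $\mathrm{ave}^i<0$ at $b^*-h$. It cannot start an upward move.

All upward moves therefore end before $k\Delta+2nh+\max_iT^i<b^*$, and no downward move starts before $b^*$. At the end of the slot, all moves in progress are downward. The procedure with the directions exchanged is symmetric.

*Step 4: Reaching consensus.* Suppose $V(x(m\Lambda))\le B$. In the first slot, serve all agents in the first $n$ cells. At the end of that slot the system is at rest, and $V\le B+3n\varepsilon\Delta$. In each later slot, proceed as follows.

- If moves are in progress at its start, apply Step 3.
- If the system is at rest outside $\mathcal D_\varepsilon$, choose $i$ with $|\mathrm{ave}^i|\ge\varepsilon$ and apply Step 2. A success of agent $i$ starts a move. Serve any remaining agents by Step 3.
- If the system is at rest in $\mathcal D_\varepsilon$, consensus has been reached. Serve the agents in any order.

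By induction, the moves in progress at each slot boundary share one direction, and opposite moves never overlap. Lemma 3.1 with $\beta=0$ bounds the total motion after the first slot by
$$W_0\triangleq\frac{B+3n\varepsilon\Delta}{\varepsilon(1-c/2)}.$$

Until consensus, any $\gamma$ consecutive slots after the first contain an instant of motion, by Step 2. By (1), any $\gamma+2$ such slots contain total motion at least $\underline T$. Obeying the rule for
$$H\triangleq1+(\gamma+2)\big(\lfloor W_0/\underline T\rfloor+1\big)$$
slots therefore forces consensus. By (6), property (b) holds with $q=(\nu/K)^{nH}$. Lemma 3.4 completes the proof. ∎

For $1<c<2$, Proposition 3.2(ii) shows that causality cannot be dropped, even if infinitely many messages get through. An attacker who knows the times in advance can pass only those attempts that sustain an oscillation.

## 5 Consensus Times Under Periodic Attacks

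Cetinkaya et al. (2020, Section 5.1) simulate the attacks
$$a_k=\frac{k+1-\rho}{\sigma},\qquad\tau_k=\frac\rho\sigma,\qquad k\in\mathbb N_0.\tag{7}$$
They observe that the frequency $\sigma$ has little effect on the consensus time. These attacks satisfy Assumption 2.1 with $\kappa=1/\sigma$, so Theorem 4.1 gives consensus at every frequency. We show that near $c=2$, the time needed can nevertheless depend drastically on $\sigma$.

Throughout this section, $T^i=T$ and $\Delta^i=\Delta$ for all $i$.

### 5.1 Attacks at Multiples of the Slot Frequency

**Proposition 5.1.** *Let $c<2$, $\sigma\Delta\in\mathbb N$ and $0<1-\rho\le(2-c)/32$. Under the attack (7),*
$$\mathbb E[t_{\mathrm C}]\le\frac{16\Delta}{(2-c)(1-\rho)}\Big(\frac{V(x(0))}{\varepsilon T}+n\Big).$$

The proof is in Appendix B. At these frequencies, successful attempts are spread thinly over the slots, so neighbors rarely move together.

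### 5.2 Resonant Attacks

A lower frequency concentrates the same amount of unjammed time into fewer slots. This can synchronize the agents.

**Theorem 5.2.** *Fix $r\in(0,1)$ and $c$ with*
$$1+\sqrt{1-r/2}<c<2.$$
*Let $w\triangleq2-\sqrt{4-2r}$, let $\mu\ge32/(2-c)$ be an integer, and put $\rho\triangleq1-w/\mu$. There exist $d\in\mathbb N$, $\alpha>0$, and arbitrarily large connected $d$-regular graphs with the following property. For $T=c\varepsilon/d$, $\Delta=T/r$, and a suitable $x(0)\in\{0,T\}^n$, the attack (7) gives*
$$\mathbb P\big[t_{\mathrm C}\ge e^{\alpha n}\Delta\big]\ge1-12e^{-\alpha n}\qquad\text{if }\sigma=\frac1{\mu\Delta},\tag{8}$$
$$\mathbb E[t_{\mathrm C}]\le\frac{24\,n\Delta}{(2-c)(1-\rho)}\qquad\text{if }\sigma\Delta\in\mathbb N.\tag{9}$$

*Proof.* On a $d$-regular graph, every $x(0)\in\{0,T\}^n$ satisfies $V(x(0))\le ndT^2/4\le n\varepsilon T/2$. Hence (9) follows from Proposition 5.1.

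For (8), let $a^*\triangleq1/(2-w)$. Since $w^2-4w+2r=0$, we have $0<w<r$ and
$$a^*=1-(1-w)a^*,\qquad a^*\Big(1-\frac{w^2}{2r}\Big)=\frac wr=\frac1{1+\sqrt{1-r/2}}>\frac1c.\tag{10}$$
Set $\eta\triangleq(w/r-1/c)/3$, and note that $a^*-\eta>1/2$. Fix an integer $d\ge\max\{3,2/(w\eta^3)\}$.

*Step 1: The graph.* Marcus et al. (2015) proved that there are arbitrarily large connected $d$-regular bipartite graphs whose adjacency eigenvalues, other than $\pm d$, have modulus at most $2\sqrt{d-1}$. Take such a graph.

Let $f$ be a $[0,1]$-valued function on one side, with mean $\bar f$. Its variance is at most $1/4$. By the eigenvalue bound, its neighborhood averages on the other side have mean $\bar f$ and variance at most $1/d$. The fraction of these averages that lie below $\bar f-\eta$ is therefore at most
$$\frac1{d\eta^2}\le\frac{w\eta}2.\tag{11}$$

*Step 2: The initial state.* With $\sigma=1/(\mu\Delta)$, each period consists of $\mu\ge2$ slots, and only its first $w\Delta$ time units are unjammed. Each agent therefore makes at most one move per period, and completes it within the period.

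While all states lie in $[0,T]$, an agent at $0$ cannot start a downward move, and an agent at $T$ cannot start an upward move. If $x(0)\in\{0,T\}^n$, the state thus stays in $[0,T]^n$, and it lies in $\{0,T\}^n$ at the start of each period.

Call such a state *polarized* if the two sides can be named $P$ and $P'$ so that both of the following lie in $[a^*-\eta,a^*+\eta]$:

- the fraction $a$ of the agents of $P$ that are at $0$;
- the fraction $a'$ of the agents of $P'$ that are at $T$.

For large $n$, polarized states exist. Choose one as $x(0)$.

*Step 3: One period.* Condition on the past at the start $t_0$ of a period, and suppose the state is polarized. Let $t^j$ be the attempt time of agent $j$ in the first slot of the period. For $j\in P'$, define
$$f_j\triangleq\begin{cases}1-(t_0+w\Delta-t^j)^+/T,& x^j(t_0)=T,\\[2pt] 0,& x^j(t_0)=0.\end{cases}$$
These variables are independent and lie in $[0,1]$. Whichever attempts are effective, $x^j(t)\ge Tf_j$ throughout the unjammed interval. By (10),
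$$\mathbb E[\bar f]=a'\Big(1-\frac{w^2}{2r}\Big)\ge\frac wr-\eta.$$

By Hoeffding's (1963) inequality, both of the following hold except with probability at most $3e^{-w^2\eta^2n/4}$:

- $\bar f\ge w/r-2\eta$;
- the fraction of the agents of $P$ that are at $0$ and attempt successfully is within $w\eta/2$ of $wa$.

By (11), all agents $i\in P$, apart from a fraction at most $w\eta/2$, then satisfy
$$\sum_{j\in\mathcal N_i}x^j(t)\ge dT\Big(\frac wr-3\eta\Big)=\varepsilon$$
throughout the unjammed interval. If such an agent is at $0$, a successful attempt takes it to $T$. If it is at $T$, then $\mathrm{ave}^i\in[\varepsilon-dT,0]\subset(-\varepsilon,\varepsilon)$, so it stays there.

At the end of the period, the fraction of $P$ at $T$ is therefore within $w\eta$ of $1-(1-w)a$. By (10), it is within $w\eta+(1-w)\eta=\eta$ of $a^*$. The same argument, applied after the reflection $x^j\mapsto T-x^j$, controls the fraction of $P'$ at $0$.

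Put $\alpha\triangleq w^2\eta^2/8$. Except with probability at most $6e^{-2\alpha n}$, the new state is polarized with the sides exchanged. Since $a^*-\eta>1/2$, some agent has then moved during the period.

*Step 4: Iteration.* By a union bound, each of the first $\lceil e^{\alpha n}\rceil$ periods contains a move, except with probability at most $12e^{-\alpha n}$. In that case $t_{\mathrm C}\ge(e^{\alpha n}-1)\mu\Delta\ge e^{\alpha n}\Delta$ for large $n$. This proves (8). ∎

In Theorem 5.2, the degree and all protocol and attack parameters stay fixed as $n$ grows. The attacker senses nothing. For the ratio $r=1/1.01$ used in the simulations of Cetinkaya et al. (2020), the theorem applies whenever $1.711\le c<2$.

The effect does not occur in their parameter range. For fixed $c<1$, Lemma 3.1 bounds the total motion from these initial states by $O(nT)$ under every attack.

## 6 Conclusion

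We showed that the hold-time bound $\varepsilon/(2d^i)$ of Cetinkaya et al. (2020) can be enlarged by a factor of exactly four in both of their attack settings. If only infinitely many successful transmissions are assumed, the factor is two. Near the larger limit, consensus is still almost sure, but a resonant periodic attack can delay it exponentially in the network size.

Two questions remain open. We do not know whether Theorem 4.2 extends to unequal slot lengths. We also have not determined the smallest $c$ at which deterministic attacks can cause such exponential delays.

## Appendix A: Proof of Lemma 3.4

Let $V_m\triangleq V(x(m\Lambda))$ and $M_m\triangleq\max_i|\mathrm{ave}^i(m\Lambda)|$. For each $m$, both are bounded and $\mathcal F_{m\Lambda}$-measurable.

Suppose $M_m\ge\varepsilon+2\bar d\Lambda$, and let $i$ attain the maximum. Throughout $[m\Lambda,(m+1)\Lambda]$, the function $\mathrm{ave}^i$ keeps its sign and has modulus at least $M_m-2\bar d\Lambda\ge\varepsilon$. By (1), a success as in (a) makes agent $i$ move in the direction of this sign for $T^i$ time units within the interval. It follows from (2) and (3) that
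$$\mathbb E[V_{m+1}-V_m\mid\mathcal F_{m\Lambda}]\le3n\varepsilon\Lambda-p\underline T\,(M_m-2\bar d\Lambda).$$
The right-hand side is at most $-1$ once $M_m$ exceeds a suitable constant.

Let $\lambda_2>0$ be the second smallest eigenvalue of $L$. Then $V_m\le nM_m^2/(2\lambda_2)$. Hence there is $B$ such that the conditional drift is at most $-1$ on $\{V_m>B\}$.

By optional stopping, the expected number of steps from any index $m_0$ until $V_m\le B$ is at most $\mathbb E[V_{m_0}]$. Thus $V_m\le B$ infinitely often, almost surely. By (b), $\mathbb P[t_{\mathrm C}<\infty\mid\mathcal F_{m\Lambda}]\ge q$ infinitely often.

By Lévy's upward theorem (Williams, 1991, Section 14.2), these conditional probabilities converge almost surely to the indicator of $\{t_{\mathrm C}<\infty\}$. That indicator must therefore equal $1$. ∎

## Appendix B: Proof of Proposition 5.1

Almost surely, all attempt times are distinct. Let $N(t)$ count the moves that start before $t$. Let $R(t)$ count the pairs consisting of such a move, with start time $s$, and a successful attempt of a neighbor of the moving agent in $(s,s+T)$.

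Condition on all attempts up to and including an attempt of agent $i$ at time $s$. This determines whether that attempt is effective. A neighbor that has not yet attempted in the current slot has an attempt time that is uniform on the rest of the slot.

Since $\sigma\Delta\in\mathbb N$, the slot ends at the end of an attack period, and each period ends with its jammed part. The neighbor's pending attempt therefore succeeds with probability at most $1-\rho$. Its attempt in the next slot succeeds with probability $1-\rho$. No later slot meets $(s,s+T)$. As $d^iT\le c\varepsilon$, we obtain
$$T\,\mathbb E[R(t)]\le2(1-\rho)c\varepsilon\,\mathbb E[N(t)].\tag{12}$$

During a move of agent $i$ that starts at $s$,
$$u^i(\tau)\,\mathrm{ave}^i(\tau)\ge\varepsilon-d^i(\tau-s)-\sum_{j\in\mathcal N_i}\int_s^\tau|u^j|.$$
Each overlapping move of a neighbor contributes at most $T^2/2$ to the integral of the last sum. Each overlapping pair contributes twice and is counted in $R(t)$. By (2),
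$$0\le V(x(t))\le V(x(0))-\varepsilon\Big(1-\frac c2\Big)W(0,t)+T^2R(t).\tag{13}$$

Since $t^i_{k+2}-t^i_k>\Delta>T$, two consecutive moves of an agent last at least $T$ in total. Each agent has at most one unfinished move at time $t$. Hence $W(0,t)\ge T(N(t)/2-n)$.

Substitute this bound and (12) into (13), and use $2(1-\rho)c\le(2-c)/8$. Letting $t\to\infty$ gives
$$\mathbb E[N(\infty)]\le\frac8{2-c}\Big(\frac{V(x(0))}{\varepsilon T}+n\Big).\tag{14}$$

A slot beginning before $t_{\mathrm C}$ begins either during a move or at rest outside $\mathcal D_\varepsilon$. There are at most $N(\infty)$ slots of the first kind, because $T<\Delta$.

In a slot of the second kind, fix an agent with $|\mathrm{ave}^i|\ge\varepsilon$ at the start. It succeeds with conditional probability $1-\rho$. In that case a move starts in the slot, either at this attempt or earlier. The expected number of such slots is thus at most $\mathbb E[N(\infty)]/(1-\rho)$.

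Therefore $\mathbb E[t_{\mathrm C}]\le2\Delta\,\mathbb E[N(\infty)]/(1-\rho)$, and (14) completes the proof. ∎
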